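# When Is Counting Enough? A Sharp Threshold for Prevalence Estimation from Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to estimate the prevalence of $c$ classes is to partition the measurement space, count the samples in each domain, and invert the confusion matrix. We ask how informative an assay must be for the best such estimate to have a variance that does not grow with $c$. Let $v$ bound, uniformly in the prevalence, the amount by which the per-sample Cramér–Rao variance of the raw measurements exceeds that of a perfect test. We find a discontinuous transition at $v=1$. If $v\le1$, some partition into $c$ domains has excess variance below $11$ at every prevalence, although bounds based on the largest Gershgorin radius can diverge in this regime. For each fixed $v>1$, there are assays for which every such partition has excess variance at least of order $\sqrt{c/\ln c}$. With $N\ge c+c^{9/10}$ domains and $1+c^{-1/3}\le v\le\sqrt c$, the worst case is $v+(v-1)\sqrt{vc\ln c}/\ln N$, up to absolute constants.

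## 1. Introduction

A multiplex assay produces a vector of measurements for each sample, but a survey often records only the domain in which that vector falls. Inverting the confusion matrix $P$ then gives an unbiased estimate of prevalence [3, 4]. When this estimate is noisy, either the assay is uninformative or the partition has discarded information. The two explanations call for different remedies, which raises a question: if the raw measurements determine the prevalence accurately, must some partition do so as well?

Earlier work addresses parts of this problem. Patrone and Kearsley [1] bound the variance of the counting estimator, uniformly in the prevalence, through the largest Gershgorin radius $\rho_{\max}=\max_j(1-P_{jj})$, provided that $\rho_{\max}<1/2$. They also find the best partition for two classes [2], and note in [1] that they know of no solution for more. Tasche [6] studies the binary Cramér–Rao bound. Garg et al. [5] attribute the inefficiency of confusion-matrix estimators to information lost in coarsening a given predictor. The closest quantitative results come from distributed estimation. Unbiased rounding of a unit vector in $\mathbb R^c$ to one of $N$ points, with $c^2\le N\le 2^c$, inflates its squared norm by a factor of order $c/\ln N$ [8]. A loss of that order is unavoidable in Gaussian and dense product Bernoulli models [7]. To our knowledge, no previous work identifies the assay quality at which a dependence on $c$ begins, or its size thereafter.

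This manuscript determines both. Let $F_N(c,v)$ be the excess variance of the best partition into $N$ domains, in the worst case over assays whose Cramér–Rao excess variance is at most $v$. Theorems 1 and 2 show that:

1. $F_c(c,1)\le5+4\sqrt2$ for every $c$;
2. $F_c(c,v)\to\infty$ as $c\to\infty$, for every fixed $v>1$;
3. for $1+c^{-1/3}\le v\le\sqrt c$ and $N\ge c+c^{9/10}$,
$$F_N(c,v)\asymp v+(v-1)\frac{\sqrt{v\,c\ln c}}{\ln N},$$
where $\asymp$ denotes equality up to absolute constant factors.

The threshold has a practical meaning. The worst-case variance of a perfect test is $1-1/c$ per sample, so $v=1$ describes an assay that needs about twice as many samples. Up to that point, one class label per sample keeps the variance bounded. Beyond it, on the order of $\sqrt{c\ln c}$ bits per sample are sufficient and, in the worst case, necessary.

The main technical idea is to equalize the columns of the *inverse* confusion matrix, whereas the water-leveling construction of [1] equalizes the diagonal of $P$. We draw labels from a posterior distribution and choose the prior so that the columns of $P^{-1}-2I$ are leveled in length. The average Gershgorin margin then appears in two opposing inequalities and cancels. As a result, the bound survives when diagonal dominance degenerates.

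Our analysis has two main limitations. As in [1], the class-conditional densities are assumed known. Also, for exactly $c$ domains we locate the threshold but do not determine the growth rate above it; see Section 5.2.

Section 2 gives definitions and basic identities. Section 3 proves the bound at the threshold, and Section 4 proves matching bounds above it. Section 5 discusses consequences and open directions.

## 2. Background, Definitions, and Assumptions

### 2.1 Mathematical Context: Counts Versus Raw Measurements

Fix $c\ge2$. An **assay** is a list of probability density functions (PDFs) $p_1,\dots,p_c$ on a subset $\Gamma$ of a Euclidean space. We assume that they are linearly independent in $L^1$, since otherwise the prevalence $q$ is not identifiable. An assay with finitely many outcomes is represented by giving each outcome its own unit interval, on which the PDFs are constant.

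We write $\mathrm E_k$ for expectation under $p_k$ and put $\mathrm E_q=\sum_kq_k\mathrm E_k$. The $e_k$ are the standard basis vectors, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices).

**Definition 1.** A **readout** is a bounded measurable function $g:\Gamma\to\mathbb R^c$ such that $\mathrm E_kg=e_k$ for all $k$.

Given $s$ independent measurements $r_i$ from $\sum_kq_kp_k$, the estimate $\hat q=s^{-1}\sum_ig(r_i)$ is unbiased, and
$$s\,\mathrm E\|\hat q-q\|^2=\sum_jq_j(1-q_j)+\big(\mathrm E_q\|g\|^2-1\big).$$
The first term is present even for a perfect test. The second is the excess uncertainty considered in [1].

**Definition 2.** The **uniform excess variance** of a readout is $V(g)=\max_k\mathrm E_k\|g\|^2-1$. For $N\ge c$, let $V_N$ be the infimum of $V(g)$ over readouts that take at most $N$ values.

**Remark 1.** Such a readout is constant on the domains $D_j$ of a partition, so $\hat q$ depends only on counts. When $N=c$, Definition 1 forces $g=P^{-1}e_j$ on $D_j$, where $P_{jk}=\int_{D_j}p_k$. This is the estimator of [1]. For $\rho_{\max}<1/2$, Lemma 1 of that work states that
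$$V(g)\le\frac{2c\rho_{\max}-\frac{c^2}{c-1}\rho_{\max}^2}{(1-2\rho_{\max})^2}.$$

To describe what the raw measurements can achieve, let $w$ be a probability vector with positive entries. Put $W=\operatorname{diag}(w)$, $p=(p_1,\dots,p_c)^{\mathsf T}$, and $Q=\sum_kw_kp_k$, and discard the set on which $Q=0$. Define
$$J=\int\frac{pp^{\mathsf T}}{Q}\,dr,\qquad f=J^{-1}\frac pQ. \tag{1}$$
The matrix $J$ is finite because $p_k/Q\le1/w_k$, and it is positive definite by linear independence. The function $f$ is a readout. Every readout $g$, including $f$, satisfies $\mathrm E_w[gf^{\mathsf T}]=J^{-1}$. Consequently
$$\mathrm E_w\|g\|^2=\operatorname{Tr}J^{-1}+\mathrm E_w\|g-f\|^2. \tag{2}$$
The covariance $J^{-1}-ww^{\mathsf T}$ of $f$ is the Cramér–Rao bound at prevalence $w$.

**Definition 3.** The **Cramér–Rao excess variance** of an assay is $V_{\rm CR}=\sup_w\operatorname{Tr}J^{-1}-1$. We set
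$$F_N(c,v)=\sup\{V_N:\ \text{assays with $c$ classes and }V_{\rm CR}\le v\}.$$

By (2), $V_{\rm CR}\le V(g)$ for every readout. Our questions concern the reverse direction.

- **(I)** For which $v$ is $F_c(c,v)$ bounded independently of $c$?
- **(II)** For the remaining $v$, how much can be recovered by using more domains?

**Example 1 (Two Confused Classes).** Suppose the outcome names the true class, except that classes 1 and 2 are exchanged with probability $\rho<1/2$. Only one readout is constant on each outcome, so it equals $f$ for every $w$. Inverting the $2\times2$ block gives
$$V_{\rm CR}=V_N=\frac{2\rho(1-\rho)}{(1-2\rho)^2}.$$
Varying $\rho$ shows that $F_N(c,v)\ge v$.

**Remark 2.** We use the theorem of Dvoretzky, Wald, and Wolfowitz [9]: if $\phi_1,\dots,\phi_N\ge0$ are measurable and sum to one, then there is a partition with $\int_{D_j}p_k=\int\phi_jp_k$ for all $j$ and $k$. Thus a randomized rule with $N$ outputs can be replaced by a partition without changing its distribution under any class.

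### 2.2 Key Properties of the Posterior Confusion Matrix

Assume that $V_{\rm CR}\le v$, where $v\ge1$. Let $\pi=Wp/Q$ be the posterior under the prior $w$. Drawing a label from $\pi(r)$ gives the soft confusion matrix [4, 5], whose entries are $P_{jk}=\mathrm E_k\pi_j$. By Remark 2, this is also the confusion matrix of a partition into $c$ domains. Define
$$\rho_j=1-P_{jj},\qquad \eta=\sum_jw_j(1-2\rho_j),$$
$$\xi=f-2\pi,\qquad Z=\mathrm E_w[\xi\xi^{\mathsf T}],\qquad T=\operatorname{Tr}Z.$$
The $\rho_j$ are the Gershgorin radii, and $\eta$ is the average margin of diagonal dominance. We do not assume that $\rho_j<1/2$.

**(P1)** The matrix $P=WJ$ is left-stochastic and invertible, and $f=P^{-1}\pi$. Equation (1) gives
$$\mathrm E_w[ff^{\mathsf T}]=J^{-1},\qquad \mathrm E_w[f\pi^{\mathsf T}]=W,\qquad \mathrm E_w[\pi\pi^{\mathsf T}]=PW.$$

**(P2)** It follows that $Z=J^{-1}-4W+4PW$. Equivalently,
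$$P^{-1}-2I=ZW^{-1}+2I-4P.$$

**(P3)** Taking traces gives $T=\operatorname{Tr}J^{-1}-2+2\eta$. Also $\mathrm E_w\xi=-w$, so $T\ge\|w\|^2$. Hence
$$1/c\le T\le v-1+2\eta\le v+1.$$

**(P4)** For any vectors $y_1,\dots,y_c$,
$$\mathrm E_w\Big\|\sum_j\pi_jy_j\Big\|^2\ge\sum_jw_j(1-2\rho_j)\|y_j\|^2.$$
This is the quadratic-form version of Gershgorin's theorem. Indeed, $PW$ is symmetric with nonnegative entries. Its $j$th column has diagonal entry $w_j(1-\rho_j)$ and off-diagonal sum $w_j\rho_j$. Expand the left side and use $2\langle y_j,y_k\rangle\ge-\|y_j\|^2-\|y_k\|^2$.

**(P5)** For an integer $d\ge1$, define the matrix $\Pi$ by applying the function $x\mapsto1/\max(1,x)$ to the positive semidefinite matrix $dZ/T$. The eigenvalues of $dZ/T$ sum to $d$, so
$$d^{-1}I\preceq\Pi\preceq I,\qquad\operatorname{rank}(I-\Pi)<d.$$
In particular, $\Pi=I$ when $d=1$. The eigenvalues of $\Pi Z$ lie in $[0,T/d]$ and sum to at most $T$. Therefore $\|\Pi Z\|^2\le T^2/d$.

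By dominated convergence, $J$ and the moments $\mathrm E_j\|\xi\|^2$ are continuous in $w$ on the open simplex. The same is then true of $P^{-1}$, $Z$, and $\Pi$.

## 3. Uniform Bounds for Partitions with $c$ Domains

Fix $d\ge1$ and put $y_j=\Pi(P^{-1}-2I)e_j$. This section needs only $d=1$; larger values are used in Section 4.

Since $\sum_j\pi_jy_j=\Pi\xi$, property (P4) yields
$$\sum_jw_j(1-2\rho_j)\|y_j\|^2\le T. \tag{3}$$
The columns of $2I-4P$ have norm at most $6$. Thus (P2), (P5), and the Cauchy–Schwarz inequality give
$$\sum_jw_j\|y_j\|\le6+\sum_j\|\Pi Ze_j\|\le6+T\sqrt{c/d}. \tag{4}$$

These inequalities control averages over the classes. We turn them into uniform bounds by choosing $w$. The fixed-point device is a familiar one from equilibrium theory [10], and its purpose resembles that of Lewis's change of density [11].

**Lemma 1 (Leveling the Inverse).** *For every $\theta>0$, there are a positive prior $w$ and a number $\kappa>0$ such that*
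$$\|y_j\|^2+\theta\,\mathrm E_j\|\xi\|^2\le\kappa^2\quad\text{for all }j, \tag{5}$$
$$\sum_jw_j\big(\kappa^2-\|y_j\|^2\big)\le2\theta T. \tag{6}$$

*Proof.* Let $\ell_j(w)$ be the square root of the left side of (5). By (4), (P3), and Jensen's inequality,
$$\sum_jw_j\ell_j(w)\le B:=6+(v+1)\sqrt c+\sqrt{\theta(v+1)}$$
for every positive prior. Choose $0<\gamma\le1$ with $2(B+1)\gamma\le\theta/c$, and define
$$\kappa(w)=\gamma+\sum_jw_j\ell_j(w),\qquad \Phi_j(w)=\frac{w_j\ell_j(w)+\gamma/c}{\kappa(w)}.$$
The probability vectors whose entries are all at least $\gamma/[c(B+1)]$ form a nonempty compact convex set. The map $\Phi$ sends this set continuously into itself, so Brouwer's theorem gives a fixed point $w$.

At that point $\ell_j=\kappa-\gamma/(cw_j)$, which proves (5). Moreover,
$$\sum_jw_j(\kappa^2-\ell_j^2)\le2\kappa\sum_jw_j(\kappa-\ell_j)=2\kappa\gamma\le\theta/c\le\theta T.$$
Adding the identity $\sum_jw_j(\ell_j^2-\|y_j\|^2)=\theta T$ proves (6). ∎

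**Lemma 2 (Height of the Level).** *The number $\kappa$ in Lemma 1 satisfies $\kappa^2\le2+4\theta$ when $v=1$. For every $v\ge1$, it satisfies*
$$\kappa\le6+2(v-1)\sqrt{c/d}+3\sqrt{\theta v}. \tag{7}$$

*Proof.* Each term of (6) is nonnegative, and $1-2\rho_j\le1$. Hence (3) and (6) give
$$\kappa^2\eta=\sum_jw_j(1-2\rho_j)\|y_j\|^2+\sum_jw_j(1-2\rho_j)\big(\kappa^2-\|y_j\|^2\big)\le(1+2\theta)T.$$
By (P3), $2\eta\ge T-(v-1)$. Therefore
$$\kappa^2\,[T-(v-1)]\le(2+4\theta)T. \tag{8}$$
When $v=1$, division by $T>0$ proves the first claim.

For general $v$, suppose first that $T\ge2(v-1)$. Then (8) gives $\kappa^2\le4+8\theta$, which implies (7). Suppose instead that $T<2(v-1)$. Using $\|y_j\|\le\kappa$ together with (4) and (6), we find
$$\kappa^2\le\kappa\big(6+T\sqrt{c/d}\big)+2\theta T.$$
Thus $\kappa\le6+T\sqrt{c/d}+\sqrt{2\theta T}$, which again implies (7). ∎

**Theorem 1 (Dimension-Free Bound).** *Assume that $V_{\rm CR}\le1$. For every $\varepsilon>0$, some partition into $c$ domains has an invertible confusion matrix satisfying*
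$$\|P^{-1}e_j-2e_j\|\le\sqrt2+\varepsilon\quad\text{for all }j.$$
*Consequently $F_c(c,1)\le5+4\sqrt2$ for all $c$. In addition, for every $v\ge1$,*
$$F_c(c,v)\le\big(8+2(v-1)\sqrt c\big)^2. \tag{9}$$

*Proof.* Apply Lemma 1 with $d=1$, and realize the resulting $P$ by a partition. Then $\|P^{-1}e_j-2e_j\|\le\kappa$ for all $j$. The associated readout has norm at most $2+\kappa$ everywhere, so $V_c\le(2+\kappa)^2-1$. All three claims follow from Lemma 2 by taking $\theta$ arbitrarily small. ∎

The next example shows that Theorem 1 cannot be obtained by first minimizing $\rho_{\max}$ and then bounding the variance in terms of that radius.

**Example 2 (Vanishing Diagonal Dominance).** Let $c$ be even, divide the classes into two equal halves, and put $\beta=c^{-1/2}$. With probability $\beta$, the outcome names the true class. Otherwise it is an unordered pair consisting of the true class and a uniformly chosen class from the other half.

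For uniform $w$, the posterior confusion matrix has eigenvalues $1$, $\beta$, and $(1+\beta)/2$, the last with multiplicity $c-2$. By symmetry, $\mathrm E_k\|f\|^2$ does not depend on $k$. Therefore
$$1+V_{\rm CR}\le1+V(f)=\frac{\operatorname{Tr}P^{-1}}c\le\beta+\frac2{1+\beta}\le2,$$
and Theorem 1 applies.

However, under the uniform prior every classifier errs with probability $1/2$ when it sees a pair. Thus every partition has $\rho_{\max}\ge(1-\beta)/2$. By Example 1, any variance bound that depends only on $c$ and $\rho_{\max}<1/2$ is then at least $(c-1)/2$.

## 4. The Cost of Counting Above the Threshold

Throughout this section, $1<v\le\sqrt c$ and
$$n=(v-1)^2c/v,$$
so that $n\le c^{3/2}$.

Example 2 suggests how to construct a difficult assay. Pair outcomes use one unit of excess variance and conceal certain contrasts between classes. The remaining allowance $v-1$ can pay for rare outcomes that reveal these contrasts, but only through a long string of signs.

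**Lemma 3 (An Assay with No Good Partition).** *There is an absolute constant $n_0\ge2$ such that, whenever $n\ge n_0$, some assay with $c$ classes satisfies $V_{\rm CR}\le v$ and*
$$1+V_N\ge\frac{v\sqrt{n\ln n}}{1536\,\ln N}\quad\text{for every }N\ge c. \tag{10}$$

*Proof.* Set
$$\delta=\frac{v-1}{8v},\qquad b=\Big\lfloor\frac{\log_2n}8\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\frac n{128b}}\Big\rfloor,\qquad L=\Big\lfloor\frac{c-1}{m2^b}\Big\rfloor,\qquad G=2^bL.$$
Note that $m2^b\le n^{5/8}\le c^{15/16}$ and $c\ge n^{2/3}$. For sufficiently large $n_0$, we therefore have
$$c/2\le mG<c,\qquad 4^b\le m,\qquad \frac n{256}\le m^2b\le\frac n{128},\qquad b\ge\frac{\ln n}9.$$
Since $\delta^2c=n/(64v)$, the quantity $A=mb/(\delta^2G)$ lies in $[v/4,v]$. Also $mb\ge\sqrt{n\ln n}/48$.

*Construction.* Index $mG$ of the classes by triples $(i,x,a)$, where $1\le i\le m$, $x\in\{\pm1\}^b$, and $1\le a\le L$. Call these classes regular and the remaining classes auxiliary. For $S\subseteq\{1,\dots,b\}$, write $\chi_S(x)=\prod_{l\in S}x_l$. A sample from class $(i,x,a)$ gives one of three types of outcome.

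1. With probability $1-2\delta$, it gives the unordered pair $\{(i,x,a),(i,-x,a')\}$, where $a'$ is uniform.
2. With probability $\delta$, it gives $(i,S,\chi_S(x))$, where $S$ is uniform among the $2^b-b$ sets with $|S|\ne1$.
3. With probability $\delta$, it gives a matrix $X\in\{\pm1\}^{m\times b}$ whose $i$th row is $x$ and whose other entries are independent uniform signs.

A sample from an auxiliary class gives an outcome unique to that class with probability $3/4$. Otherwise it gives a uniformly random matrix of type 3.

*The raw measurements are informative.* Let $h_{i,S}\in\mathbb R^c$ have entry $\chi_S(x)$ at each class $(i,x,a)$ with first index $i$, and zeros elsewhere. These vectors are orthogonal and have squared norm $G$. For $k=(i,x,a)$, put
$$\bar e_k=\frac1L\sum_{a'}e_{(i,x,a')}=\frac1G\sum_S\chi_S(x)h_{i,S},\qquad\tilde e_k=e_k-\bar e_k.$$
Define $g_0$ on the three types of outcome by
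$$g_0(\{k,k'\})=\frac{\tilde e_k+\tilde e_{k'}}{1-2\delta},\qquad g_0(i,S,\sigma)=\frac{2^b-b}{\delta G}\,\sigma h_{i,S},\qquad g_0(X)=\frac1{\delta G}\sum_{i,l}X_{il}h_{i,\{l\}}.$$
On the outcome unique to an auxiliary class $k$, set $g_0=\frac43e_k$.

For a regular class $k$, type 1 contributes $\tilde e_k$ to $\mathrm E_kg_0$, because $\tilde e_{k'}$ averages to zero over $a'$. Types 2 and 3 contribute the terms of $\bar e_k$ with $|S|\ne1$ and $|S|=1$, respectively. Hence $\mathrm E_kg_0=e_k$. The same identity holds for auxiliary classes, since a uniform $X$ has mean zero. Thus $g_0$ is a readout, which also proves that the PDFs are linearly independent.

On type 1, the vectors $\tilde e_k$ and $\tilde e_{k'}$ have disjoint supports, so $\|g_0\|^2\le2/(1-2\delta)^2$. On type 2, $\|g_0\|^2\le4^b/(\delta^2G)\le A$. On type 3, $\|g_0\|^2=A$. Since $\delta\le1/8$, a regular class satisfies
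$$\mathrm E_k\|g_0\|^2\le\frac2{1-2\delta}+2\delta v\le2+\frac23(v-1)+\frac14(v-1)\le1+v.$$
An auxiliary class satisfies $\mathrm E_k\|g_0\|^2\le4/3+v/4\le1+v$. We conclude that $V_{\rm CR}\le v$.

*Every partition loses information.* Let $\nu$ be the uniform density on type 3 outcomes. We claim that
$$\sum_kh_{i,\{l\}}(k)\,p_k=\delta G\,X_{il}\,\nu. \tag{11}$$
On type 1, the two classes in a pair have equal densities and opposite signs. On type 2, the sum is proportional to $\sum_xx_l(1+\sigma\chi_S(x))$, which vanishes because $S\ne\{l\}$. On type 3, the density of class $(i,x,a)$ is $\delta2^b\nu$ if row $i$ equals $x$, and zero otherwise. Summing over $x$ and $a$ proves (11).

Let $g$ be any readout that is constant on domains $D_1,\dots,D_N$. Define the matrix $Y$ by $Y_{il}=\langle h_{i,\{l\}},g\rangle/\sqrt G$, so that $\|Y\|\le\|g\|$. Integrating $g$ against (11) gives $h_{i,\{l\}}=\delta G\,\mathrm E_\nu[X_{il}g]$. Therefore
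$$\mathrm E_\nu\langle X,Y\rangle=\frac{mb}{\delta\sqrt G}=\sqrt{mbA}. \tag{12}$$

We now use the standard sub-Gaussian estimate behind the level-1 inequality [12] and Theorem 2 of [7]. For each domain with $\alpha_j=\nu(D_j)>0$, let $\mu_j=\mathrm E_\nu[X\mid D_j]$. Jensen's inequality and $\cosh z\le e^{z^2/2}$ give
$$e^{\|\mu_j\|^2}\le\mathrm E_\nu\big[e^{\langle\mu_j,X\rangle}\mid D_j\big]\le\alpha_j^{-1}e^{\|\mu_j\|^2/2}.$$
Thus $\sum_j\alpha_j\|\mu_j\|^2\le2\sum_j\alpha_j\ln(1/\alpha_j)\le2\ln N$. Since $Y$ is constant on each domain, the Cauchy–Schwarz inequality applied to (12) yields
$$\mathrm E_\nu\|g\|^2\ge\frac{mbA}{2\ln N}. \tag{13}$$
There is at least one auxiliary class, and its density is at least $\nu/4$. Hence $1+V(g)\ge mbA/(8\ln N)$. The lower bounds on $A$ and $mb$ now give (10). ∎

For the matching upper bound, we round the few directions in the range of $I-\Pi$ directly and use posterior labels for the rest. The rounding step is a version of the convex-hull quantizer of [8]. We include a proof for completeness.

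**Lemma 4 (Unbiased Rounding).** *Let $d,b\ge1$ be integers, let $K\ge1$, and let $\mathcal H$ be a Euclidean space of dimension at most $d$. There is a set of at most $(2+\log_2K)\,d\,5^b$ points such that every $x\in\mathcal H$ with $\|x\|\le K$ can be rounded to a random point $\tilde x$ of the set satisfying*
$$\mathrm E\tilde x=x,\qquad\|\tilde x\|^2\le4\lceil d/b\rceil\,(1+4\|x\|^2).$$

*Proof.* We may assume that $\mathcal H\ne\{0\}$. Split $\mathcal H$ into $m\le\lceil d/b\rceil$ orthogonal subspaces of dimension at most $b$. The unit sphere of each has a $1/2$-net with at most $5^b$ points. Every unit vector has a component of norm at least $m^{-1/2}$, so its inner product with some net point is at least $1/(2\sqrt m)$. By separation, the convex hull of the nets scaled by $2\sqrt m$ contains the unit ball.

Take the dilates of this scaled set by $2^i$ for $0\le i\le\lceil\log_2K\rceil$. Given $x$, choose the smallest such $i$ with $\|x\|\le2^i$, and write $x$ as a convex combination of points in that dilate. A fixed triangulation makes the coefficients measurable in $x$. Draw $\tilde x$ according to these coefficients. The norm bound follows from $4^i\le1+4\|x\|^2$. ∎

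**Lemma 5 (Partitions with Additional Domains).** *There is an absolute constant $C$ such that, if $V_{\rm CR}\le v$ and $N\ge c+c^{9/10}$, then*
$$V_N\le Cv\Big(1+\frac{\sqrt{n\ln c}}{\ln N}\Big).$$

*Proof.* By (9) and $v\le\sqrt c$, we may assume that $c$ exceeds any given absolute constant. Let $t\ge1$ be the largest integer with $c^t+c^{9t/10}\le N$. Then $\ln N\le3t\ln c$. Set
$$d=1+\lfloor\sqrt{n\ln c}\rfloor,\qquad b=\Big\lfloor\frac t{10}\log_5c\Big\rfloor,\qquad R=8+2(v-1)\sqrt{c/d}.$$
For large $c$, we have $b\ge1$ and hence $b\ge(\ln N)/100$.

Apply Lemma 1 with $\theta=R^2/(9v)$. Inequality (7) gives $\kappa\le2R-2$. By (5), $\|y_j\|\le2R-2$ and $\mathrm E_j\|\xi\|^2\le36v$. Since $\|\pi\|\le1$, it follows that for all $j$ and $r$,
$$\|\Pi P^{-1}e_j\|\le2R,\qquad\mathrm E_j\|f\|^2\le64v,\qquad\|f(r)\|\le2Rd. \tag{14}$$
The last bound uses $f=P^{-1}\pi$ and $\Pi\succeq I/d$.

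Given a measurement $r$, toss a fair coin and proceed as follows.

- On heads, draw independent labels $j_1,\dots,j_t$ from $\pi(r)$ and output $\frac2t\sum_i\Pi P^{-1}e_{j_i}$.
- On tails, round $x=(I-\Pi)f(r)$ by Lemma 4 and output $2\tilde x$. Here $\mathcal H$ is the range of $I-\Pi$, and $K=2Rd$.

We have $d\le1+c^{3/4}\sqrt{\ln c}$ and $R\le8+2c$. For large $c$, this gives $(2+\log_2K)d\le c^{4/5}$. The number of possible outputs is therefore at most $c^t+c^{4/5}c^{t/10}\le N$.

Given $r$, the mean output is $\Pi f+(I-\Pi)f=f$. Its second moment is at most
$$2\Big(\|f\|^2+\frac{4R^2}t\Big)+8\lceil d/b\rceil\,(1+4\|f\|^2).$$
By Remark 2 and (14), we obtain a readout with at most $N$ values, and
$$V_N\le C'\Big(v+\frac{R^2}t+\frac{vd}b\Big)$$
for an absolute constant $C'$. Finally, $R^2\le128+8vn/d$, while
$$\frac n{dt}\le\frac{3\sqrt{n\ln c}}{\ln N},\qquad\frac db\le1+\frac{100\sqrt{n\ln c}}{\ln N}.$$
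Substitution proves the lemma. ∎

**Theorem 2 (Sharp Cost of Counting).** *There are absolute constants $C_1,C_2>0$ with the following property. Let $1+c^{-1/3}\le v\le\sqrt c$, and put*
$$\Lambda=v+(v-1)\frac{\sqrt{v\,c\ln c}}{\ln N}.$$
*Then $F_N(c,v)\ge C_1\Lambda$ for every $N\ge c$, and $F_N(c,v)\le C_2\Lambda$ for every $N\ge c+c^{9/10}$.*

*Proof.* Since $\Lambda=v(1+\sqrt{n\ln c}/\ln N)$, the upper bound is Lemma 5.

For the lower bound, Example 1 gives $F_N(c,v)\ge v>1$. This suffices when $n<n_0$, because $\Lambda/v$ is then bounded by an absolute constant. Suppose that $n\ge n_0$. The assumption on $v$ gives $n\ge c^{1/3}/2$, so $\ln c\le3\ln(2n)\le6\ln n$. Lemma 3 now yields
$$2F_N(c,v)\ge1+F_N(c,v)\ge\frac{v\sqrt{n\ln c}}{1536\sqrt6\,\ln N}.$$
Combining this with $F_N(c,v)\ge v$ completes the proof. ∎

Theorems 1 and 2 together answer Questions (I) and (II).

**Corollary 1 (Threshold).** *The quantity $\sup_cF_c(c,v)$ is at most $5+4\sqrt2$ for $v\le1$ and is infinite for $v>1$. For fixed $v>1$ and $N=N(c)\ge c$, the quantity $F_N(c,v)$ stays bounded as $c\to\infty$ if and only if $\ln N/\sqrt{c\ln c}$ stays bounded away from zero.*

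## 5. Discussion

### 5.1 Nonlinear Estimators and Known Prevalence

The loss in Lemma 3 is not caused by the linearity of $\hat q$, or by using one partition for all prevalences. To see this, take any partition of that assay into $N$ domains and regard the domain label as a new assay. If its class distributions are linearly dependent, the counts do not identify the prevalence. Otherwise, its efficient readout (1) takes at most $N$ values, so (13) applies.

At the uniform prevalence, the mixture density is at least $\delta\nu$. The Cramér–Rao excess variance of the counts at that one prevalence is therefore at least $\delta mbA/(2\ln N)-1$. For fixed $v>1$, the first term has order $\sqrt{c\ln c}/\ln N$. Thus maximum likelihood applied to the counts suffers the same order of loss in asymptotic variance, even if the partition is designed for the true prevalence.

### 5.2 Challenges of Extending Lemma 5

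For exactly $c$ domains and fixed $v>1$, our bounds place $F_c(c,v)$ between constant multiples of $\sqrt{c/\ln c}$ and $c$. We have not closed this gap. Lemma 5 uses its additional domains to record both the direction and the magnitude of $(I-\Pi)f$. With only $c$ domains, every count is needed for identifiability, and that construction is unavailable.

The location of the transition is nonetheless known quite precisely. By (9), $F_c(c,v)$ stays bounded when $v=1+O(c^{-1/2})$. By (10), it diverges when $v=1+c^{-1/2}\ln c$.

### 5.3 Further Open Directions

The prior in Lemma 1 comes from Brouwer's theorem, and we do not know whether it can be computed efficiently. The best constant in Theorem 1 is also unknown. Finally, the assay of Lemma 3 is designed to be difficult. It would be useful to know which shape constraints on the conditional PDFs, such as those used in serology models, rule out its behavior.
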